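# Learning from an Unknown Adaptive Controller: Optimal Cost Estimation for Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to estimate the cost function of a linear quadratic regulator from one trajectory of a demonstrator that is learning to control it. An optimal controller does not determine its cost, and existing methods that exploit the learning phase require a model of the learner. We show that a regret guarantee is enough. Every algorithm with anytime regret $O(\sqrt t)$ on a neighborhood of the true system reveals its entire cost matrix, up to scale, to an observer who knows neither the algorithm nor the dynamics. This includes the part of the cost that potential shaping normally conceals. The one condition on the instance, which is also necessary, is that the optimal closed loop be invertible. We also determine the optimal tradeoff. For demonstrators with regret $\rho\sqrt t$, the minimax error after $T$ rounds has order $\rho/\sqrt{\log\log T}$ at a fixed system and $\rho/\sqrt{\log T}$ at a randomly drawn system.

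## 1 Introduction

Inverse reinforcement learning (IRL) seeks the objective behind observed behavior, often in order to optimize it in a new environment. Its oldest obstacle is that optimal behavior does not determine the objective (Kalman, 1964; Ng and Russell, 2000). An optimal policy does not show how costly the alternatives are. It is also unchanged by potential shaping (Ng et al., 1999), although a cost shaped for one system prescribes different behavior in another.

Russell (1998) suggested watching an agent while it learns. Guo et al. (2022) made this rigorous for multi-armed bandits, where one run of UCB or successive elimination reveals the suboptimality gaps. Their estimators invert the rules of these two algorithms. They asked whether order-optimal regret would suffice without knowledge of the algorithm, and found that the natural estimator is then inconsistent. They also left randomized demonstrators and continuous control open.

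This paper shows that in the standard model of continuous control, *order-optimal regret does suffice*. The demonstrator knows its quadratic cost and must learn unknown linear dynamics. It may use any algorithm, randomized or not, and may be designed to mislead the observer.

The reason is that a learner cannot tell noise from a slightly different system. Occasionally the noise imitates a nearby system for a long stretch. A low-regret learner must then play nearly optimally for that system, which might be the true one. A single long trajectory therefore contains demonstrations in many environments, and together they determine the cost.

**Contributions.** Suppose that the demonstrator has regret at most $\rho\sqrt t$ for all $t\le T$, throughout an arbitrarily small ball of systems.

- We prove lower bounds for every estimator (Theorem 1). The error is at least of order $\rho/\sqrt{\log\log T}$ at a fixed system and $\rho/\sqrt{\log T}$ at a random one, until these quantities reach a constant.
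- We give estimators that attain both bounds without knowing the algorithm, the system or $\rho$ (Theorems 2 and 3). At a fixed system we determine the whole minimax tail probability, up to constants.
- We deduce that $\sqrt{t\log\log t}$ is exactly the order of regret needed to conceal a cost at a given system (Corollary 1). Neither the anytime guarantee nor invertibility of the closed loop can be dropped (Proposition 1).

Section 2 defines the problem, Section 3 gives the lower bounds, and Section 4 gives the estimators. All proofs are in the appendix.

**Related work.** *Identifiability.* Average-cost inverse linear quadratic control is ill-posed in general (Zhang and Ringh, 2023). Identifiability results in control and IRL use additional information, such as finite-horizon optimal behavior (Zhang et al., 2018) or experts in several tasks or environments (Amin et al., 2017; Cao et al., 2021). We have one environment and one trajectory.

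*Learning from learners.* Jacq et al. (2019) assume soft policy improvement, and Ramponi et al. (2020) assume gradient updates. Guha et al. (2024) extend Guo et al. to phased elimination in linear bandits. Petriconi et al. (2026) recover the beliefs of bandit learners that are close to a reference sampling rule. Nekipelov et al. (2015) assume only low regret, as we do, and obtain sets of bidder valuations consistent with auction data. We know of no earlier result that identifies a regulator's cost from a regret guarantee alone.

*Adaptive control.* Regret of order $\sqrt t$ is attainable up to logarithmic factors (Abbasi-Yadkori and Szepesvári, 2011; Mania et al., 2019), and without them in probability (Wang and Janson, 2022). It is also unavoidable (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022). The lower bounds use perturbations that are invisible under optimal feedback, an idea going back to Polderman (1986). We use these perturbations for estimation. The derivative formula in Lemma 1, and the regression of inputs on states, come from Simchowitz and Foster.

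*Statistical tools.* Our first lower bound adapts Hodges' superefficient estimator (see Le Cam, 1953), with an iterated-logarithm boundary (Darling and Robbins, 1967). Our first estimator uses truncated importance sampling (Ionides, 2008; Chatterjee and Diaconis, 2018). The second uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

## 2 Preliminaries

### 2.1 Linear quadratic regulators and regret minimization

A *system* is a matrix $\theta=[A\ \ B]\in\mathbb R^{n\times(n+m)}$. Starting from $x_0=0$, the state evolves as
$$x_{t+1}=\theta z_t+w_t,\qquad z_t=(x_t,u_t),\qquad w_t\overset{\rm iid}{\sim}N(0,I).$$
Round $t$ costs $z_t^\top Wz_t$, where $W=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\succ0$. All norms are Euclidean or Frobenius, and all balls are closed.

We use the following standard facts (Lancaster and Rodman, 1995). If $\theta$ is stabilizable, there is exactly one triple $(K,G,P)$, with $P$ symmetric, $G\succ0$ and $L:=A+BK$ stable, such that
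$$W=[-K\ \ I]^\top G\,[-K\ \ I]+\begin{bmatrix}P&0\\0&0\end{bmatrix}-\theta^\top P\theta.\tag{1}$$
This is the Riccati equation in factored form. The triple is a smooth function of $(\theta,W)$, and
$$P\succ0,\qquad G=R+B^\top PB,\qquad RK+S^\top+B^\top PL=0.\tag{2}$$
Here $K=K(\theta,W)$ is the optimal gain and $P$ is the value function. The matrix $G$ plays the role of the suboptimality gaps.

A *demonstrator* chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and a private random seed. It may depend on $W$ in any way.

**Definition 1 (Pseudo-regret).** With $v_s=u_s-K(\theta,W)x_s$, let
$$\mathrm{Reg}_t(\theta,W)=\mathbb E_\theta\sum_{s<t}v_s^\top Gv_s .$$
Given a horizon $T$, a number $\rho\ge1$ and a ball $\Theta$ of stabilizable systems, a demonstrator is *$\rho$-good for $W$ on $\Theta$* if $\mathrm{Reg}_t(\theta,W)\le\rho\sqrt t$ for all $\theta\in\Theta$ and $t\le T$.

By (1), the pseudo-regret equals $\mathbb E_\theta[\sum_{s<t}z_s^\top Wz_s+x_t^\top Px_t]-t\operatorname{tr}P$, which is the definition used by Ziemann and Sandberg (2022). Requiring the bound on a ball expresses that the demonstrator has to learn $\theta$.

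### 2.2 The inverse problem

An observer sees $x_0,u_0,\dots,u_{T-1},x_T$, but no costs, and returns a nonzero matrix $\widehat W$. Since scale cannot be identified, its error is
$$d(\widehat W,W)=\Big\|\frac{\widehat W}{\|\widehat W\|}-\frac{W}{\|W\|}\Big\|.$$
An optimal demonstration reveals only $K$. Even when $\theta$ is known, every pair $(G,P)$ for which (1) is positive definite explains it equally well.

We call $(\theta,W)$ *regular* if $L$ is invertible. By (2),
$$(I+BR^{-1}B^\top P)L=A-BR^{-1}S^\top .$$
For each cost, almost every stabilizable system is therefore regular. For the usual costs with $S=0$, regularity says that $A$ is invertible.

We write $\mathbb P_\pi$ for the joint law when $\theta$ is drawn from a distribution $\pi$.

## 3 Fundamental Limits on Cost Learning

Throughout this section, $\theta_0$ is stabilizable and $W_0\succ0$. The sets $\Theta$ and $\mathcal W$ are sufficiently small balls of systems and costs centered at them, and $\pi$ is uniform on $\Theta$.

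### 3.1 Information-theoretic lower bounds

**Theorem 1** (Proof in Appendix A)**.** *There are $c,\rho_0>0$ such that the following hold for all $T\ge16$, $\rho\ge\rho_0$ and $0<\varepsilon\le c$, and for every estimator, even one that is told the system.*

*(a) For some $W\in\mathcal W$ and some demonstrator that is $\rho$-good for $W$ on $\Theta$,*
$$\mathbb P_{\theta_0}\big(d(\widehat W,W)>\varepsilon\big)\ \ge\ c\,\min\Big\{1,\frac{\rho}{\varepsilon\sqrt{\log\log T}}\Big\}.$$

*(b) If $\varepsilon\le c\rho/\sqrt{\log T}$, then for some such cost and demonstrator, $\mathbb P_\pi(d(\widehat W,W)>\varepsilon)\ge1/4$.*

The demonstrators in the proof are variants of certainty equivalence. Let $\mathcal K$ be a small ball of gains centered at $K(\theta_0,W_0)$. We take $\Theta$ and $\mathcal W$ small enough that $\mathcal K$ contains every $K(\theta,W)$.

> **Algorithm 1: Certainty equivalence in doubling epochs**
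>
> **Input:** levels $1\le\beta_k\le\beta_{k+1}\le2\beta_k$. Put $\nu_k^2=\beta_k2^{-k/2}$, $\sigma_k=\min\{1,\nu_k\}$ and $\delta_k=2^{-k/2}/\sigma_k$.
>
> For $k=0,1,2,\dots$:
> 1. Let $\theta_k^{\rm LS}$ be the least squares estimate from epoch $k-1$, or $\theta_0$ if that is undefined. Let $\tilde\theta_k$ be its projection onto $\Theta$.
> 2. Choose a gain $K_k\in\mathcal K$.
> 3. For $2^k$ rounds, play $u_t=K_kx_t+\sigma_k\xi_t$ with fresh $\xi_t\sim N(0,I)$.

We use three rules in step 2.

- The *plain* rule takes $K_k=K(\tilde\theta_k,W)$. With $\beta_k=1$ it is $O(1)$-good for every horizon.
- The *decoy* rule does the same, but substitutes $W_0$ for $W$ whenever $\|\tilde\theta_k-\theta_0\|^2\le M\delta_k^2\log(k+2)$. Here $M$ is a large constant.
- The *dithered* rule projects $K(\tilde\theta_k,W)+\nu_k\Omega_k$ onto $\mathcal K$, where $\Omega_k$ is a fresh standard Gaussian matrix.

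### 3.2 Two necessary conditions

Guo et al. observed that explore-then-commit conceals a bandit's rewards. Here it does so while having optimal regret at the final round, so the regret bound must hold along the way. The instance must also be regular.

**Proposition 1** (Proof in Appendix A)**.**

*(a) There are $c,C>0$ with the following property. For every $T$ and every estimator, there are $W\in\mathcal W$ and a demonstrator with $\sup_\Theta\mathrm{Reg}_T\le C\sqrt T$ such that $\mathbb P_\pi(d(\widehat W,W)>c)\ge1/4$.*

*(b) Suppose that $(\theta_0,W_0)$ is not regular. Then there are a cost $W_1$, not proportional to $W_0$, and demonstrators for the two costs with $\sup_\Theta\mathrm{Reg}_t=O(\sqrt t)$, whose infinite trajectories at $\theta_0$ are within total variation distance $1/2$.*

## 4 Optimal Cost Estimators

Both estimators measure how the optimal gain responds to a change of system. The relevant changes have the form $\Xi[-K\ \ I]$ with $\Xi\in\mathbb R^{n\times m}$. They leave the closed loop $A+BK$ fixed, so the demonstrator is slow to rule them out.

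**Lemma 1** (Proof in Appendix B)**.** *The derivative of $\theta\mapsto K(\theta,W)$ in the direction $\Xi[-K\ \ I]$ is $-G^{-1}\Xi^\top PL$.*

Let $D^{ij}\in\mathbb R^{m\times n}$ be this derivative for $\Xi=e_ie_j^\top$. At a regular instance,
$$(D^{ij}L^{-1})_{pq}=-(G^{-1})_{pj}P_{iq}.$$
If we fix the scale by $\operatorname{tr}P=1$, then
$$(G^{-1})_{pj}=-\sum_i(D^{ij}L^{-1})_{pi},\qquad P_{iq}=-\frac{1}{\operatorname{tr}G^{-1}}\sum_j(D^{ij}L^{-1})_{jq}.\tag{3}$$
Substituting into (1) gives an explicit rational map $\Phi$ such that $\Phi(\theta,K,D)$ is a positive multiple of $W$. This map is Lipschitz near the true values. It therefore suffices to estimate $\theta$, $K$ and $D=(D^{ij})$.

For the first two we use ridge regression. Let $Z_t=I+\sum_{s<t}z_sz_s^\top$, with blocks indexed by $x$ and $u$, and set
$$\hat\theta_t=[\hat A_t\ \ \hat B_t]=\Big(\sum_{s<t}x_{s+1}z_s^\top\Big)Z_t^{-1},\qquad \hat K_t=Z_t^{ux}(Z_t^{xx})^{-1},\qquad \Gamma_t=Z_t^{uu}-\hat K_tZ_t^{xu}.$$
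A procedure returns the identity matrix if any of its steps is undefined.

### 4.1 Optimal cost estimation

**The replay estimator.** To test a guess $H$ for $D^{ij}$, we ask whether the demonstrator would have played the gain $K+\mu H$ on the system
$$\theta+\mu\,\Xi\,[-(K+\mu H)\ \ \ I],\qquad \Xi=e_ie_j^\top .\tag{4}$$
Likelihood ratios let us answer this from the observed data. Put
$$\lambda=\tfrac14\log\log T,\qquad N=\lfloor\sqrt{\log T}\rfloor,\qquad t_0=\lceil T^{1/200}\rceil,\qquad t_k=t_0\lceil\log T\rceil^k .$$
For $1\le k\le N$, block $k$ consists of the rounds $t_{k-1}\le t<t_k$. Given a resolution $\eta>0$, let $\mu_k=(\lambda/(\eta^2t_k))^{1/4}$. On block $k$ define the residual $r_t=u_t-(K+\mu_kH)x_t$. With sums taken over that block, put
$$\Lambda_k=\exp\sum_t\Big(\langle\mu_k\Xi r_t,\,x_{t+1}-\theta z_t\rangle-\tfrac12\|\mu_k\Xi r_t\|^2\Big),\qquad J_k=\frac{\mu_k^2}{\lambda}\sum_t\|r_t\|^2 .$$
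Thus $\Lambda_k$ is the likelihood ratio of system (4), with $\mu=\mu_k$, on block $k$. The quantity $J_k$ is small when the demonstrator played the guessed gain. With the cutoff $\phi(y)=\min\{1,(2-2y)_+\}$, the *replay statistic* is
$$\mathsf R(H,\eta)=\frac1N\sum_{k=1}^N\Lambda_k\,\phi(J_k).$$
Write $\widehat{\mathsf R}$ for the same statistic computed with $(\hat\theta_T,\hat K_T)$ in place of $(\theta,K)$.

> **Procedure 1: Replay estimator**
>
> **Input:** the trajectory and a number $\kappa\ge1$. Put $\eta_l=\kappa2^{-l}$.
> 1. For each $(i,j)$, start from $H_0=0$. For $l=1,2,\dots$, while $\eta_l\ge\lambda^{-1/2}$, let $H_l$ maximize $\widehat{\mathsf R}(H,\eta_l)$ over the points of the grid $\frac{\eta_l}{\kappa\sqrt{nm}}\mathbb Z^{m\times n}$ within distance $7\eta_l$ of $H_{l-1}$. Let $\hat D^{ij}$ be the last iterate.
> 2. Return $\widehat W=\Phi(\hat\theta_T,\hat K_T,\hat D)$.

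Our main theorem matches Theorem 1(a) in $T$, $\rho$ and $\varepsilon$ simultaneously.

**Theorem 2** (Proof in Appendix D)**.** *Let $\Theta$ be any ball of stabilizable systems, let $\theta$ be an interior point, and let $(\theta,W)$ be regular. For every sufficiently large $\kappa$ there is a constant $C$ such that, for all $T\ge16$, $\rho\ge1$ and $\varepsilon\in(0,1]$, and for every demonstrator that is $\rho$-good for $W$ on $\Theta$, Procedure 1 satisfies*
$$\mathbb P_\theta\big(d(\widehat W,W)>\varepsilon\big)\le\frac{C\rho}{\varepsilon\sqrt{\log\log T}} .$$
*Both $\kappa$ and $C$ can be chosen uniformly over compact sets of such pairs $(\theta,W)$.*

**The correlation estimator.** The decoy rule targets one system. If the system is drawn from a density, ordinary fluctuations become informative too. We can then correlate the demonstrator's past errors in the gain with the past errors of least squares. For this procedure we use $N=\lfloor\frac1{200}\log T\rfloor$ and $t_k=2^k\lceil T^{1/200}\rceil$.

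> **Procedure 2: Correlation estimator**
>
> **Input:** the trajectory and a number $\kappa\ge1$. Carry out steps 1–3 for each $(i,j)$ and each entry $(p,q)$.
> 1. For $1\le k\le N$, put $Y_k=(\hat K_T-\hat K_{t_k})_{pq}$ and $h_k=((\hat B_T-\hat B_{t_k})\Gamma_{t_k})_{ij}$.
> 2. For $b=1,2,4,\ldots$ up to $\sqrt N$, put $\gamma_k^2=b/\sqrt{t_k}$ and $\psi_k(y)=\gamma_k\tanh(y/\gamma_k)$. Let $\chi_k$ be the indicator of $\{\operatorname{tr}\Gamma_{t_k}\le b\sqrt{t_k},\ \|\hat K_{t_k}\|\le\kappa\}$. Compute
> $$\mathsf S_b=\sum_k\chi_k\psi_k(Y_k)h_k,\qquad \mathsf M_b=\sum_k\chi_k\psi_k'(Y_k).$$
> 3. Set $\hat D^{ij}_{pq}=\mathsf S_b/\mathsf M_b$ for the smallest $b$ with $\mathsf M_b\ge N/4$.
> 4. Return $\widehat W=\Phi(\hat\theta_T,\hat K_T,\hat D)$.

**Theorem 3** (Proof in Appendix E)**.** *Let $\Theta$ be a ball of stabilizable systems on which $(\theta,W)$ is regular, and let $\pi$ have a bounded density supported in $\Theta$. For every sufficiently large $\kappa$ there is a constant $C$ with the following property. If $T\ge16$, $\rho\ge1$ and $\int\mathrm{Reg}_t(\theta,W)\,d\pi(\theta)\le\rho\sqrt t$ for all $t\le T$, then for all $\varepsilon\in(0,1]$, Procedure 2 satisfies*
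$$\mathbb P_\pi\big(d(\widehat W,W)>\varepsilon\big)\le C\Big(\frac{\rho}{\varepsilon\sqrt{\log T}}\Big)^{2/3}.$$

At any fixed confidence level the error is $O(\rho/\sqrt{\log T})$, which matches Theorem 1(b).

**The role of $\kappa$.** This parameter need only exceed a bound determined by the sizes of $K$, $D$ and the closed-loop state covariance. It carries no information about the demonstrator.

**Technical novelty.** Three points are central to Theorem 2.

First, the demonstrator chooses its own experiment, so likelihood ratios can be very large. The alternative (4) has the same closed loop as $\theta$ under the guessed gain. The test of the guess therefore also bounds the second moment of the likelihood ratio, by $e^\lambda$. Averaging over $N$ blocks permits $\lambda\asymp\log N$, which explains the iterated logarithm.

Second, an expected regret bound gives weak tails, and only at systems fixed in advance. The coarse-to-fine search needs just a bounded number of fixed guesses at each resolution.

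Third, we do not assume that the inputs excite the system. We deduce this from the replay statistic, which shows that the demonstrator must at times play several different gains.

### 4.2 A consequence: the regret needed to conceal a cost

**Corollary 1** (Proof in Appendix A)**.** *Consider demonstrators that run forever.*

*(a) In the setting of Theorem 2, Procedure 1 is consistent whenever $\sup_\Theta\mathrm{Reg}_t=o(\sqrt{t\log\log t})$. In the setting of Section 3, there are two non-proportional costs with demonstrators satisfying $\sup_\Theta\mathrm{Reg}_t=O(\sqrt{t\log\log t})$, whose infinite trajectories at $\theta_0$ can be coupled to coincide with probability at least $1/2$.*

*(b) In the setting of Theorem 3, Procedure 2 is consistent under $\mathbb P_\pi$ whenever $\int\mathrm{Reg}_t\,d\pi=o(\sqrt{t\log t})$. In the setting of Section 3, for any $\alpha>1/2$, no estimator is consistent under $\mathbb P_\pi$ for all costs in $\mathcal W$ and all demonstrators with $\sup_\Theta\mathrm{Reg}_t=O(\sqrt t\,\log^\alpha t)$.*

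## 5 Discussion

A controller that learns at the optimal rate cannot keep its objective private. The tradeoff runs opposite to the one found by Guo et al. Their demonstrator is learning its rewards with a known algorithm, so additional regret produces additional information. Ours knows its cost and may use any algorithm, so additional regret gives it room to hide.

The rates are very slow. Theorem 1 shows that they cannot be improved under a regret assumption alone, so the procedures establish what is identifiable rather than a practical method, and we report no experiments. For the same reason, a regret bound with unspecified logarithmic factors does not imply identifiability. We have assumed Gaussian noise of known covariance and have not optimized the dependence on dimension. Nonlinear dynamics and partial observation remain open.

# Appendix

The letters $c,C$ denote positive constants whose values may change. They may depend on the instance, the balls, $\kappa$ and the density bound for $\pi$. They never depend on $T$, $\rho$, $\varepsilon$ or the demonstrator. In Lemma 3 and Appendices D and E we take $T$ larger than such a constant, since Theorems 2 and 3 are otherwise trivial.

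Let $\mathcal F_t$ be generated by the seed and $x_0,\dots,x_t$. Put $V_t=\sum_{s<t}\|v_s\|^2$. Since $G\succeq R$, we have $\mathbb E_\theta V_t\le C\,\mathrm{Reg}_t(\theta,W)$.

Appendix A proves the lower bounds. Appendix B collects lemmas for general demonstrators, and Appendix C analyzes Algorithm 1. Appendices D and E prove the upper bounds.

## A Proof of Theorem 1 and the other lower bounds

We use the following guarantee, proved in Appendix C. The notation $[I;K]$ means $I$ stacked above $K$.

**Proposition 2.** *Run Algorithm 1 with any gain rule on a system $\theta\in\Theta$.*

*(a) For each $k\ge1$ there is an event $\mathcal E_k$ of probability at least $1-C2^{-k}$ such that, for all $y\ge0$,*
$$\mathbb P_\theta\Big(\mathcal E_k,\ \ \delta_k^{-1}\|\theta_k^{\rm LS}-\theta\|+2^{k/2}\big\|(\theta_k^{\rm LS}-\theta)[I;K_{k-1}]\big\|>y\Big)\le Ce^{-cy^2}.$$
*Moreover, $\mathbb E_\theta\|\tilde\theta_k-\theta\|^2\le C\delta_k^2$ for all $k\ge0$.*

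*(b) Suppose that $\mathbb E_\theta\|K_k-K(\theta,W)\|^2\le C\nu_k^2$ whenever $\nu_k\le1$ and $2^k\le t$. Then $\mathrm{Reg}_t(\theta,W)\le C'\beta_{\lfloor\log_2t\rfloor}\sqrt t$.*

When $\nu_k\le1$ we have $\delta_k=\nu_k/\beta_k$. The plain and dithered rules therefore satisfy the hypothesis of (b).

**Shaping.** Let $E(\theta)=\operatorname{diag}(I,0)-\theta^\top\theta$. By (1), adding $aE(\theta)$ to the cost replaces $P$ by $P+aI$ at the system $\theta$, and leaves $K$ and $G$ unchanged.

The matrix $E(\theta)$ is not positive definite, because its lower right block is $-B^\top B$. It is not negative semidefinite, because $[I;K]^\top E(\theta)[I;K]=I-L^\top L$ and $|\det L|<1$. Hence it is not a multiple of any cost.

Let $\theta,\theta'\in\Theta$, and suppose that $W$ and $W'=W+aE(\theta)$ lie in $\mathcal W$, with $a>0$ small. Then
$$d(W',W)\ge ca,\qquad \|K(\theta',W')-K(\theta',W)\|\le Ca\|\theta'-\theta\|.\tag{5}$$
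The first bound follows by compactness. The second holds because the difference is smooth and vanishes both when $a=0$ and when $\theta'=\theta$. In proving Theorem 1 we take $a=C\varepsilon$, with $C$ large enough that $d(W',W)>2\varepsilon$.

**Proof of Theorem 1(a).** Let $W_1=W_0+aE(\theta_0)$. Run the decoy rule for $W_0$ and for $W_1$, with the same levels, seed and noise. The trajectories coincide unless, for some $k$,
$$\|\tilde\theta_k-\theta_0\|^2>M\delta_k^2\log(k+2).$$
At $\theta_0$ this has probability at most $C(k+2)^{-cM}+C2^{-k}$. Since $\delta_k^2\ge2^{-k}$ and $\Theta$ is bounded, it is impossible when $2^k\le cM$. For a large constant $M$, the infinite trajectories thus coincide with probability at least $1/2$.

By (5), for every $\theta\in\Theta$ and $i\in\{0,1\}$, the decoy rule for $W_i$ satisfies
$$\mathbb E_\theta\|K_k-K(\theta,W_i)\|^2\le C\delta_k^2\big(1+a^2\log(k+2)\big).\tag{6}$$
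Take $\beta_k=\beta:=\max\{1,a\sqrt{\log\log T}\}$. The right side of (6) is at most $C\nu_k^2$ when $\nu_k\le1$ and $2^k\le T$. The regret is therefore at most $C\beta\sqrt t$ for $t\le T$.

The demonstrator for $W_i$ runs this algorithm with probability $p$, and otherwise runs the plain rule with $\beta_k=1$. Its regret is at most $C_0(1+p\beta)\sqrt t$. It is $\rho$-good if $\rho\ge2C_0$ and $p=\min\{1,\rho/(2C_0\beta)\}$.

At $\theta_0$ the two trajectories coincide with probability at least $p/2$. On that event the estimate is more than $\varepsilon$ from one of the two costs. One of the error probabilities is therefore at least $p/4$, which gives (a). ∎

**Proof of Theorem 1(b).** Use the dithered rule. Fix $\theta\in\Theta$ and compare the costs $W$ and $W'=W+aE(\theta)$. Reveal the unprojected gains to the observer, which can only increase the divergence. Only their conditional laws depend on the cost. The chain rule and (5) give
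$$\mathrm{KL}\le\sum_{2^k\le T}\frac{Ca^2\,\mathbb E_\theta\|\tilde\theta_k-\theta\|^2}{\nu_k^2}\le Ca^2\sum_{2^k\le T}\big(2^{-k}+\beta_k^{-2}\big).\tag{7}$$
Take $\beta_k=\rho/C$, so that the demonstrators are $\rho$-good. Then (7) is at most $C\varepsilon^2(1+\rho^{-2}\log T)$. If the constant $c$ in the theorem is small, Pinsker's inequality bounds the total variation distance by $1/4$. The error probabilities for $W$ and $W'$ then sum to at least $3/4$.

For small $a$, the translate $W'$ stays in $\mathcal W$ for at least two thirds of the volume of $W\in\mathcal W$. Translation preserves volume. Hence, for every $\theta$, the error probability averaged over uniform $W\in\mathcal W$ is at least $\frac12\cdot\frac34\cdot\frac23=\frac14$. Integrating over $\theta$ and applying Fubini's theorem gives (b). ∎

**Proof of Proposition 1(a).** Play the gain $K(\theta_0,W_0)$ with unit exploration noise for $\lceil\sqrt T\rceil$ rounds, and form the projected least squares estimate $\tilde\theta$. Then commit, without noise, to the projection onto $\mathcal K$ of $K(\tilde\theta,W)+T^{-1/4}\Omega$.

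The single-epoch bounds in Appendix C give $\mathbb E\|\tilde\theta-\theta\|^2\le CT^{-1/2}$ and $\mathrm{Reg}_T\le C\sqrt T$. The divergence in (7) now has one term, of size at most $Ca^2$. The preceding averaging argument applies with a small constant $a$. ∎

**Proof of Proposition 1(b).** Take a unit vector $y$ with $y^\top L=0$, and let
$$W_1=W_0+a\big(\operatorname{diag}(yy^\top,0)-\theta_0^\top yy^\top\theta_0\big).$$
As before, the added matrix is neither positive definite nor negative semidefinite, so $W_1$ is not proportional to $W_0$. At $\theta_0$ the change replaces $P$ by $P+ayy^\top$ and preserves $K$, $G$ and $PL$. By Lemma 1 it also preserves the derivative of the gain in every direction $\Xi[-K\ \ I]$.

Any $\Delta=\theta'-\theta_0$ is the sum of such a direction and $[\,\Delta[I;K]\ \ \ 0\,]$. Taylor's theorem therefore gives
$$\|K(\theta',W_1)-K(\theta',W_0)\|\le Ca\big(\|\Delta[I;K]\|+\|\Delta\|^2\big).$$

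Use the dithered rule with $\beta_k=1$, so that $\delta_k=\nu_k=2^{-k/4}$. By Proposition 2(a), both $\tilde\theta_k-\theta_0$ and $K_{k-1}-K$ have fourth moments $O(2^{-k})$. The projection onto $\Theta$ is active with probability $O(2^{-k})$, so $(\tilde\theta_k-\theta_0)[I;K_{k-1}]$ has second moment $O(2^{-k})$. By Cauchy–Schwarz, so does $(\tilde\theta_k-\theta_0)[I;K]$.

The divergence between the infinite trajectories is thus at most $Ca^2\sum_k2^{-k}/\nu_k^2\le Ca^2$. Take $a$ small and apply Pinsker's inequality. ∎

**Proof of Corollary 1.** For the positive statements, apply Theorems 2 and 3 with the smallest valid $\rho\ge1$ for each $T$.

For the negative statement in (a), use the decoy rule with a fixed small $a$ and $\beta_k=\sqrt{\log(k+3)}$. The coupling above is unchanged, and (6) gives the regret bound.

For (b), assume without loss of generality that $\alpha\le1$, and use the dithered rule with $\beta_k=(k+1)^\alpha$. The sum in (7) is bounded in $T$. For a fixed small $\varepsilon$, the error probability averaged over $W$ is then at least $1/4$ for every $T$. By dominated convergence it cannot tend to zero for every $W$. ∎

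## B Preliminary lemmas for general demonstrators

**Proof of Lemma 1.** By (1), $P=[I;K]^\top(W+\theta^\top P\theta)[I;K]$. By (2), the right side is stationary in $K$. Differentiate along $\dot\theta=\Xi[-K\ \ I]$. Since $\dot\theta[I;K]=0$, we obtain $\dot P=L^\top\dot PL$, and stability forces $\dot P=0$.

We also have $\dot B=\Xi$ and $\dot L=B\dot K$. Differentiating the last identity in (2) now gives $G\dot K+\Xi^\top PL=0$. ∎

**Lemma 2.** *Let $y_{s+1}=Fy_s+f_s+\omega_s$, where $\|F^j\|\le Ce^{-cj}$ and the $\omega_s$ are independent standard Gaussian vectors. The random vectors $y_0$ and $f_s$ are arbitrary. Put $\Upsilon_t=\|y_0\|^2+\sum_{s<t}\|f_s\|^2$. Then $\mathbb E\sum_{s<t}\|y_s\|^2\le C(t+\mathbb E\Upsilon_t)$. For each $t'\le t/2$, outside an event of probability $C/t$, the inequality $\Upsilon_t\le ct$ implies*
$$\tfrac t4\,I\preceq\sum_{t'\le s<t}y_sy_s^\top\preceq Ct\,I.\tag{8}$$

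*Proof.* Let $y^\circ$ solve the recursion with $y_0=0$ and $f=0$. For $s\ge1$, the covariance of $y_s^\circ$ lies between $I$ and $CI$. The process is Gaussian with geometrically decaying correlations, so every entry of $\sum_{t'\le s<t}y_s^\circ y_s^{\circ\top}$ has variance $O(t)$. By Chebyshev's inequality, this matrix lies between $\frac t3I$ and $CtI$ with probability at least $1-C/t$.

Young's convolution inequality gives $\sum_{s<t}\|y_s-y_s^\circ\|^2\le C\Upsilon_t$. Both claims follow from the triangle inequality. ∎

The state of any demonstrator obeys $x_{s+1}=Lx_s+Bv_s+w_s$. Lemma 2 therefore applies to it with $\Upsilon_t\le CV_t$, uniformly over $\Theta$.

**Lemma 3.** *Let $\theta$ be drawn from a distribution on $\Theta$, possibly a point mass, under which the mean regret is at most $\rho\sqrt t$ for $t\le T$. Suppose that $1\le\rho\le\log T$, and let $\tau=\lceil T^{1/100}\rceil$.*

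*(a) For $t\le T$ and $y\in(0,1]$, we have $\mathbb P(\|\hat K_t-K\|>y)\le C\rho/(y^2\sqrt t)$.*

*(b) The following hold together with probability at least $1-CT^{-c}$.*

1. *$\|\hat K_T-K\|\le T^{-1/5}$ and $\sum_{t<\tau}(\|z_t\|^2+\|w_t\|^2)\le\tau^2$.*
2. *If $Z_T\succeq T^{1/6}I$, then $\|\hat\theta_T-\theta\|\le T^{-1/20}$.*
3. *Every unit vector $g$ with $g^\top Z_Tg<T^{1/6}$ can be written as $g^\top=g_v^\top[-K\ \ I]+[g_x^\top\ \ 0]$, with $c\le\|g_v\|\le1$ and $\|g_x\|\le4T^{-1/5}$.*

*Proof.* We have $\hat K_t-K=(\sum_{s<t}v_sx_s^\top-K)(Z_t^{xx})^{-1}$, and hence
$$\|\hat K_t-K\|^2\le\frac{V_t+\|K\|^2}{\lambda_{\min}(Z_t^{xx})}.$$
Markov's inequality and Lemma 2 give (a) and item 1. They also show that, with the required probability,
$$V_T\le T^{3/5},\qquad \sum_{t<T}x_tx_t^\top\succeq\tfrac T4I,\qquad \operatorname{tr}Z_T\le T^2 .$$

For item 2, we use the identity
$$(\theta-\hat\theta_t)Z_t=\theta-\sum_{s<t}w_sz_s^\top.\tag{9}$$
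Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) states, in this setting, that for each coordinate $i$, with probability at least $1-\delta$,
$$\Big\|Z_T^{-1/2}\sum_{s<T}w_{s,i}z_s\Big\|^2\le\log\det Z_T+2\log(1/\delta).$$
Taking $\delta=1/T$ gives $\|\hat\theta_T-\theta\|^2\le C\log T/\lambda_{\min}(Z_T)$, which proves item 2.

For item 3, let $g_v$ be the input component of $g$. This determines $g_x$, and $g^\top z_t=g_v^\top v_t+g_x^\top x_t$. The triangle inequality gives $\|g_x\|\sqrt T/2\le T^{1/12}+T^{3/10}$. Since $\|g\|=1$ and $g_x$ is small, $\|g_v\|\ge c$. ∎

## C Proof of Proposition 2

At $(\theta_0,W_0)$ we have $L^\top PL\prec P$. For small enough balls, all matrices $A+BK'$ with $\theta\in\Theta$ and $K'\in\mathcal K$ therefore contract the norm defined by this $P$, by a common factor below one. It follows that $\sup_t\mathbb E\|x_t\|^2\le C$.

Consider one epoch of length $\ell$, with gain $K'$ and noise level $\sigma\in(0,1]$, and condition on the past. The vector $y_t=(x_t,\xi_t)$ satisfies
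$$y_{t+1}=\begin{bmatrix}A+BK'&\sigma B\\0&0\end{bmatrix}y_t+(w_t,\xi_{t+1}).$$
Apply Lemma 2, using Markov's inequality for the initial state. The Gram matrix of the $y_t$ lies between $\frac\ell4I$ and $C\ell I$ on an event $\mathcal E$ of probability at least $1-C/\ell$.

Each entry of $\sum_tw_ty_t^\top$ is a martingale with conditionally Gaussian increments, and its total conditional variance is at most $C\ell$ on $\mathcal E$. By the exponential martingale inequality, the probability that $\mathcal E$ holds and the entry exceeds $y\sqrt\ell$ in absolute value is at most $2e^{-cy^2}$.

Now $z_t=\Psi y_t$, where $\Psi=\begin{bmatrix}I&0\\K'&\sigma I\end{bmatrix}$. On $\mathcal E$,
$$(\theta^{\rm LS}-\theta)\Psi=\Big(\sum_tw_ty_t^\top\Big)\Big(\sum_ty_ty_t^\top\Big)^{-1}.$$
The first block column of $\Psi$ is $[I;K']$, and $\|\Psi^{-1}\|\le C/\sigma$. Since $\delta_{k-1}\le C\delta_k$, this proves the tail bound in (a). Projection does not increase the error and keeps it bounded off $\mathcal E$. Hence $\mathbb E\|\tilde\theta-\theta\|^2\le C/(\ell\sigma^2)$, which completes (a).

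For (b), allow $\sigma\in[0,1]$ and write $v_t=(K'-K)x_t+\sigma\xi_t$. Given the past, the expected sum of $\|x_t\|^2$ over the epoch is at most $C(\ell+\|x_{\rm start}\|^2)$. The gains are bounded, so the epoch contributes at most
$$C\big(1+\ell\sigma^2+\ell\,\mathbb E\|K'-K\|^2\big)$$
to the regret. For epoch $k$ this is at most $C2^k\nu_k^2=C\beta_k2^{k/2}$, by hypothesis when $\nu_k\le1$ and by boundedness otherwise. Summing over $2^k\le t$ proves (b). ∎

## D Proof of Theorem 2

We may assume that $\rho\le\sqrt\lambda$, since otherwise the claim is trivial. The proof uses two lemmas, which are established at the end of this appendix. The first says that the replay statistic separates good guesses from bad ones.

**Lemma 4.** *Let $\kappa$ be sufficiently large, and define $\mathsf R$ using either $t_0=\lceil T^{1/200}\rceil$ or $t_0=\lceil\sqrt T\rceil$. Fix $(i,j)$, a resolution $\eta\in[\lambda^{-1/2},\kappa]$ and a matrix $H$ with $\|H\|\le14\kappa$.*

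*(a) If $\|H-D^{ij}\|\le\eta/\kappa$, then $\mathbb P_\theta(\mathsf R(H,\eta)\le\frac23)\le C\rho/(\eta\sqrt\lambda)$.*

*(b) If $\|H-D^{ij}\|\ge3\eta$, then $\mathbb P_\theta(\mathsf R(H,\eta)\ge\frac13)\le C\rho/(\eta\sqrt\lambda)$.*

The second says that the demonstrator must excite the system.

**Lemma 5.** *With probability at least $1-C\rho/\sqrt\lambda$, we have $Z_T\succeq T^{1/6}I$.*

**Replacing $(\theta,K)$ by estimates.** By Lemmas 3 and 5, there is an event $\mathcal E$ of probability at least $1-C\rho/\sqrt\lambda$ on which
$$\|\hat\theta_T-\theta\|\le T^{-1/20},\qquad\|\hat K_T-K\|\le T^{-1/20},\qquad\sum_{t<\tau}(\|z_t\|^2+\|w_t\|^2)\le\tau^2.\tag{10}$$
All blocks of Procedure 1 end before $\tau$, because $t_N=T^{1/200+o(1)}$.

Fix $(H,\eta)$ as in Lemma 4. Both $\log\Lambda_k$ and $J_k$ are sums of quadratic forms in $(z_t,w_t)$, with coefficients that are Lipschitz in the values substituted for $(\theta,K)$. On $\mathcal E$, substituting the estimates changes each by at most $C\tau^2T^{-1/20}\le CT^{-3/100}$. Since $\phi$ is bounded and Lipschitz,
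$$|\widehat{\mathsf R}-\mathsf R|\le CT^{-3/100}\cdot\frac1N\sum_k\Lambda_k\qquad\text{on }\mathcal E.$$
Each $\Lambda_k$ has mean one. Hence
$$\mathbb P_\theta\big(\mathcal E,\ |\widehat{\mathsf R}-\mathsf R|>\tfrac16\big)\le CT^{-3/100}.\tag{11}$$

**The search.** Fix $(i,j)$, write $D=D^{ij}$, and take $\kappa\ge\|D\|$. At stage $l$, let $\mathcal G_l$ be the set of grid points within $13\eta_l$ of $D$. This is a deterministic set with at most $C$ elements, each of norm at most $14\kappa$. It contains a point $H_l^*$ within $\eta_l/\kappa$ of $D$.

Call stage $l$ *accurate* if $\widehat{\mathsf R}(H_l^*,\eta_l)>\frac12$, and $\widehat{\mathsf R}(H,\eta_l)<\frac12$ for all $H\in\mathcal G_l$ with $\|H-D\|\ge3\eta_l$. By Lemma 4 and (11), the probability that $\mathcal E$ holds and stage $l$ is inaccurate is at most $C\rho/(\eta_l\sqrt\lambda)$.

Suppose that stage $l$ is accurate and that $\|H_{l-1}-D\|\le3\eta_{l-1}=6\eta_l$, as is true for $l=1$. Then $H_l^*$ is a candidate, and all candidates lie in $\mathcal G_l$. The maximizer therefore satisfies $\|H_l-D\|\le3\eta_l$.

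Let $\varepsilon'\in[\lambda^{-1/2},1]$, and let $l$ be the last index with $\eta_l\ge\varepsilon'$. Summing a geometric series, $\mathcal E$ holds and all stages up to $l$ are accurate with probability at least $1-C\rho/(\varepsilon'\sqrt\lambda)$. Later stages move the iterate by at most $7\eta_l$ in total, whether or not they are accurate. Thus
$$\|\hat D^{ij}-D^{ij}\|\le10\eta_l\le20\varepsilon'.$$

Take a union bound over $(i,j)$, and set $\varepsilon'=c\varepsilon$. If $c\varepsilon<\lambda^{-1/2}$ the theorem is trivial. Otherwise, (10) and the Lipschitz property of $\Phi$ give $d(\widehat W,W)\le\varepsilon$ with the stated probability. All constants used are locally uniform in $(\theta,W)$, which gives the last assertion of the theorem. ∎

### D.1 Proof of Lemma 4

Write $D=D^{ij}$, and let $\theta_k$ be the system (4) with $\mu=\mu_k$. Since $\mu_k\le(\lambda^2/t_0)^{1/4}\to0$, we have $\theta_k\in\Theta$. Also $t_N\le T$.

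*Step 1: behavior on the alternative system.* By Lemma 1, $K(\theta_k,W)=K+\mu_kD+O(\mu_k^2)$. With $v_t'=u_t-K(\theta_k,W)x_t$, this gives
$$r_t=v_t'+\mu_k\big(D-H+O(\mu_k)\big)x_t,\qquad J_k=\frac{\sum_t\|r_t\|^2}{\eta^2\mu_k^2t_k}.$$
The denominator equals $\eta\sqrt{\lambda t_k}$.

The regret guarantee at $\theta_k$ and Markov's inequality give $\sum_{t<t_k}\|v_t'\|^2\le\eta\sqrt{\lambda t_k}/16$, except with $\mathbb P_{\theta_k}$-probability $C\rho/(\eta\sqrt\lambda)$. This bound is $o(t_k)$, so the states of block $k$ also satisfy (8), except with further probability $C/t_k$. On these events, the triangle inequality and $\mu_k/\eta\to0$ yield
$$\frac{\|D-H\|}{2\eta}-\frac13\le\sqrt{J_k}\le\frac{C_1\|D-H\|}{\eta}+\frac13,$$
where $C_1$ does not depend on $\kappa$.

Take $\kappa\ge3C_1$. In case (a) we get $J_k\le4/9$, so $\phi(J_k)=1$. In case (b) we get $J_k>1$, so $\phi(J_k)=0$. Let $\iota=1$ in case (a) and $\iota=0$ in case (b). We have shown that
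$$\mathbb E_{\theta_k}|\phi(J_k)-\iota|\le\frac{C\rho}{\eta\sqrt\lambda}.\tag{12}$$

*Step 2: the earlier rounds do not matter.* Let $\mathbb Q_k$ be the law on $\mathcal F_{t_k}$ under which transitions follow $\theta$ before round $t_{k-1}$ and $\theta_k$ afterwards. The chain rule, the regret guarantee at $\theta$ and Lemma 2 give
$$\begin{aligned}\mathrm{KL}(\mathbb Q_k\,\|\,\mathbb P_{\theta_k})&=\frac{\mu_k^2}{2}\,\mathbb E_\theta\sum_{t<t_{k-1}}\|\Xi(v_t-\mu_kHx_t)\|^2\\&\le C\big(\mu_k^2\rho\sqrt{t_{k-1}}+\mu_k^4t_{k-1}\big)\le\frac{C\lambda^2}{\sqrt{\log T}} .\end{aligned}$$
The last step uses $t_k/t_{k-1}\ge\log T$, $\rho\le\sqrt\lambda$ and $\eta\ge\lambda^{-1/2}$. By Pinsker's inequality, the total variation distance is $o(\lambda^{-1/2})$. Since $\rho\ge1$ and $\eta\le\kappa$, the bound (12) also holds under $\mathbb Q_k$.

*Step 3: averaging over blocks.* We have $d\mathbb Q_k/d\mathbb P_\theta=\Lambda_k$ on $\mathcal F_{t_k}$, and $\mathbb E_\theta[\Lambda_k\mid\mathcal F_{t_{k-1}}]=1$. Therefore $p_k:=\mathbb E_\theta[\Lambda_k\phi(J_k)\mid\mathcal F_{t_{k-1}}]$ satisfies
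$$\mathbb E_\theta|p_k-\iota|\le\mathbb E_{\mathbb Q_k}|\phi(J_k)-\iota|\le\frac{C\rho}{\eta\sqrt\lambda}.$$

Let $\Lambda_k'$ be defined like $\Lambda_k$, with $2\Xi$ in place of $\Xi$. It also has mean one, and
$$\Lambda_k^2=\Lambda_k'\exp\Big(\sum_t\|\mu_k\Xi r_t\|^2\Big)\le\Lambda_k'e^{\lambda J_k}.$$
Since $\phi(J_k)=0$ when $J_k\ge1$, it follows that $\mathbb E_\theta[\Lambda_k^2\phi(J_k)^2]\le e^\lambda$. The martingale differences $\Lambda_k\phi(J_k)-p_k$ are orthogonal, so
$$\mathbb E_\theta|\mathsf R-\iota|\le\sqrt{e^\lambda/N}+\frac{C\rho}{\eta\sqrt\lambda}.$$
The first term is $O((\log T)^{-1/8})$ and is absorbed by the second. Markov's inequality finishes the proof. ∎

### D.2 Proof of Lemma 5

We have $g_v^\top D^{1j}=-(g_v^\top G^{-1}e_j)\,e_1^\top PL$. By regularity, there is $c_1>0$ such that every $g_v$ as in item 3 of Lemma 3(b) satisfies $\|g_v^\top D^{1j}\|\ge c_1$ for some $j$.

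Apply Lemma 4(a) for each $j\le m$, with $t_0=\lceil\sqrt T\rceil$, $H=D^{1j}$ and $\eta=\min\{1,c_1/8\}$. With probability at least $1-C\rho/\sqrt\lambda$, all $m$ replay statistics are positive. Then, for each $j$, some block $k$ has $J_k\le1$, that is,
$$\sum_{t_{k-1}\le t<t_k}\|v_t-\mu_kD^{1j}x_t\|^2\le\eta^2\mu_k^2t_k.\tag{13}$$
Except with further probability $CT^{-c}$, the conclusions of Lemma 3(b) hold and the states of every block satisfy (8).

Work on these events, and suppose that a unit vector $g$ has $g^\top Z_Tg<T^{1/6}$. Decompose it as in Lemma 3, choose $j$ as above, and take the block in (13). Here $\mu_k=T^{-1/8+o(1)}$, so $\|g_x\|=o(\mu_k)$. On this block,
$$g^\top z_t=(\mu_kg_v^\top D^{1j}+g_x^\top)x_t+g_v^\top(v_t-\mu_kD^{1j}x_t).$$
By (8) and (13),
$$\sqrt{g^\top Z_Tg}\ \ge\ \big(c_1/4-\eta\big)\mu_k\sqrt{t_k}\ =\ T^{1/8+o(1)} .$$
This contradicts $g^\top Z_Tg<T^{1/6}$. ∎

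## E Proof of Theorem 3

We may assume that $\rho\le\varepsilon\sqrt N$. It suffices to prove that, with the stated probability, (10) holds and each entry of $\hat D$ has error $O(\varepsilon)$. Rescaling $\varepsilon$ and applying $\Phi$ then gives the theorem.

Let $\mathbb G$ be the joint law when the entries of $\theta$ are independent standard Gaussians. Then $\mathbb P_\pi\le C\,\mathbb G$, so bounds on the expectations of nonnegative variables transfer from $\mathbb G$ to $\mathbb P_\pi$. No regret bound is used under $\mathbb G$.

Under $\mathbb G$ and given $\mathcal F_t$, the matrix $\theta$ is Gaussian with mean $\hat\theta_t$ and independent rows of covariance $Z_t^{-1}$. For an $\mathcal F_t$-measurable direction $U$, put $h=\langle(\theta-\hat\theta_t)Z_t,U\rangle$. Gaussian integration by parts gives
$$\mathbb E_{\mathbb G}[\varphi(\theta)h\mid\mathcal F_t]=\mathbb E_{\mathbb G}[\partial_U\varphi(\theta)\mid\mathcal F_t],\qquad\mathbb E_{\mathbb G}[h^2\mid\mathcal F_t]=\langle UZ_t,U\rangle.\tag{14}$$
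This holds for every smooth $\mathcal F_t$-measurable function $\varphi$ that, together with its gradient, grows at most polynomially.

For an entry $(p,q)$, let $f$ be a smooth, compactly supported function that agrees with $K(\theta,W)_{pq}$ near $\Theta$.

*Step 1: excitation.* Let $g$ be a measurably chosen unit eigenvector for the least eigenvalue of $Z_T$. Let $\chi$ indicate that this eigenvalue is below $T^{1/6}$. Put $U=e_1g^\top$, $Y=f(\theta)-(\hat K_T)_{pq}$ and $\psi(y)=\gamma\tanh(y/\gamma)$, with $\gamma=T^{-1/6}$. Applying (14) to $\varphi=\psi(Y)\partial_Uf$ gives
$$\mathbb E_{\mathbb G}\big[\chi\,\psi'(Y)(\partial_Uf)^2\big]=\mathbb E_{\mathbb G}\big[\chi\,\psi(Y)(h\,\partial_Uf-\partial_U^2f)\big]\le C\gamma T^{1/12}=CT^{-1/12}.$$

Suppose that $\chi=1$ and that the conclusions of Lemma 3(b) hold. Then $\psi'(Y)\ge3/4$ for every entry. By Lemma 1,
$$\partial_UK=-G^{-1}g_ve_1^\top PL+O(T^{-1/5}),$$
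which has norm at least $c$. Summing the preceding expectation bound over entries shows that this event has $\mathbb P_\pi$-probability at most $CT^{-1/12}$. Hence (10) holds with $\mathbb P_\pi$-probability at least $1-CT^{-c}$.

*Step 2: a second moment bound.* Fix $b$, $(p,q)$ and $\Xi=e_ie_j^\top$. In this step, define $Y_k$ and $h_k$ using the true values:
$$Y_k=f(\theta)-(\hat K_{t_k})_{pq},\qquad h_k=\big((B-\hat B_{t_k})\Gamma_{t_k}\big)_{ij}.$$
Let $U_k=\Xi[-\hat K_{t_k}\ \ I]$. Since $[-\hat K_t\ \ I]Z_t=[0\ \ \Gamma_t]$, the variable $h_k$ is the $h$ of (14) for the direction $U_k$. Its conditional variance is $(\Gamma_{t_k})_{jj}$, and $\partial_{U_l}h_k=(\Gamma_{t_k})_{jj}$ for every $l$. When $\chi_k=1$, this number is at most $b\sqrt{t_k}=b^2/\gamma_k^2$.

Define
$$\zeta_k=\chi_k\big(\psi_k(Y_k)h_k-\psi_k'(Y_k)\,\partial_{U_k}f\big).$$
For $k\le l$, apply (14) at time $t_l$ to $\varphi=\zeta_k\psi_l(Y_l)$. This gives
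$$\mathbb E_{\mathbb G}[\zeta_k\zeta_l]=\mathbb E_{\mathbb G}\big[\chi_l\,\psi_l(Y_l)\,\partial_{U_l}\zeta_k\big].$$
We have $|\psi_k|\le\gamma_k\le1$, $0<\psi_k'\le1$ and $|\psi_k''|\le1/\gamma_k$. The directions $U_k$ and $U_l$ are bounded when $\chi_k\chi_l=1$. Therefore
$$\chi_l|\partial_{U_l}\zeta_k|\le C\chi_k\big(|h_k|+b^2/\gamma_k\big).$$
Since $\mathbb E_{\mathbb G}[\chi_k|h_k|]\le b/\gamma_k$, we obtain
$$|\mathbb E_{\mathbb G}[\zeta_k\zeta_l]|\le Cb^2\gamma_l/\gamma_k=Cb^22^{-(l-k)/4}.$$
Summing over $k$ and $l$, and transferring to $\mathbb P_\pi$, yields
$$\mathbb E_\pi\Big(\sum_k\zeta_k\Big)^2\le Cb^2N.\tag{15}$$

*Step 3: the denominator.* The Schur complement satisfies $\Gamma_t\preceq[-K\ \ I]Z_t[-K\ \ I]^\top$, so $\operatorname{tr}\Gamma_t\le V_t+C$. Take $\kappa\ge1+\max_\Theta\|K\|$.

By Markov's inequality and Lemma 3(a), each $k$ satisfies $\operatorname{tr}\Gamma_{t_k}\le b\sqrt{t_k}$ and $\|\hat K_{t_k}-K\|\le\gamma_k/2$, except with $\mathbb P_\pi$-probability $C\rho/b$. For such $k$, we have $\chi_k\psi_k'(Y_k)\ge3/4$. Applying Markov's inequality to the number of exceptional indices gives
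$$\mathbb P_\pi\Big(\sum_k\chi_k\psi_k'(Y_k)<\tfrac38N\Big)\le\frac{C\rho}{b}.\tag{16}$$

*Step 4: conclusion.* By Lemma 3(a), $\max_k\|\hat K_{t_k}-K\|\le t_0^{-1/8}$ except with probability $CT^{-c}$. On this event $\partial_{U_k}f=D^{ij}_{pq}+O(t_0^{-1/8})$ for every $k$.

We have $t_N\le\tau$, so (9) and (10) give $\chi_k|h_k|\le C\tau^2$. Replacing the true $B$ and $K$ by their estimates thus changes $\mathsf S_b$ and $\mathsf M_b$ by at most $CN\tau^2T^{-1/20}=o(1)$, uniformly in $b$. The quantities computed by Procedure 2 therefore satisfy
$$|\mathsf S_b-D^{ij}_{pq}\,\mathsf M_b|\le\Big|\sum_k\zeta_k\Big|+1 .$$

Let $b_*$ be the largest power of two not exceeding $(\rho\varepsilon^2N)^{1/3}$. Then $1\le b_*\le\sqrt N$. By (15) and (16), except with probability
$$C\Big(\frac{b_*^2}{\varepsilon^2N}+\frac{\rho}{b_*}+T^{-c}\Big)\le C\Big(\frac{\rho}{\varepsilon\sqrt N}\Big)^{2/3},$$
we have $\mathsf M_{b_*}\ge N/4$, and $|\sum_k\zeta_k|\le\varepsilon N$ for every power of two $b\le b_*$. The procedure then selects some $b\le b_*$, and its error is at most $4\varepsilon+4/N\le8\varepsilon$. A union bound over the entries completes the proof. ∎
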